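\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Selection of Bellman solutions by annealed Q-learning in repeated harmony games and social dilemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bellman optimality equation of a repeated game has several solutions, even after additional rewards have removed the dilemma. We determine which one independent Q-learning selects when the learning rate is small and the exploration rate is lowered from one. In a class of games that contains every harmony game, the agents select All-C. This holds for every memory length, discount factor and initial Q-function, and for every non-increasing exploration schedule that follows a warm-up. In social dilemmas, by contrast, there is a speed limit. For $N$ agents with memory $m$ and discount factor $\gamma$ near one, the critical ratio of the decay rate of exploration to the learning rate is $k_c(1-\gamma)^{Nm+1}$, with an explicit constant $k_c$. In an open class of prisoner's dilemmas, the learned strategy jumps from All-D to Grim at this point.
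\end{abstract}

\maketitle

\section{Introduction}

A designer who pays learning agents to cooperate needs to know what they will learn, and the Bellman optimality equation only lists the candidates. For memory-1 strategies, these were found by Usui and Ueda \cite{Usui} and by Meylahn and Janssen \cite{MJ}. Komatsu \cite{Komatsu} showed that the ambiguity survives in the harmony game, where cooperation is both dominant and efficient: All-C coexists with Win-stay Lose-shift and with a strategy that defects every other round. In those simulations, the outcome depended on the initial Q-function when exploration was weak. When the exploration rate was lowered from one, however, all 3000 trials ended in All-C. We call this protocol annealing.

Existing theorems do not cover this observation. With memory, convergence has been proved locally \cite{AG}, under conditions on the Q-function when exploration ends \cite{Chica}, and for a shared, optimistically initialized Q-function \cite{Bertrand}. Stochastic stability \cite{XZ,LXZ} and occupation times \cite{MS} concern exploration that continues indefinitely. With geometric decay and a fixed learning rate, opposite outcomes can both have positive probability \cite{LXZ}. Selection by varying the exploration rate has been studied for smooth dynamics without memory \cite{LP}. The closest works concern algorithmic collusion, where annealing is standard \cite{Calvano}. Abada and Lambin \cite{AL} attributed collusion to imperfect exploration, and Lambin \cite{Lambin} analyzed an approximation in which uniform exploration stops abruptly. Banchio and Mantegazza \cite{BM} identified the role of unequal update rates for agents without memory. The idea that rarely updated Q-values can mislead the agents comes from these works.

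In this study, we treat the unmodified stochastic algorithm with a small learning rate, and show that the effect of outdated Q-values is decided by one sign. If an agent benefits when the others explore less, outdated values are harmless and the cooling speed is irrelevant (Theorem~\ref{harmony}). This covers all harmony games and gives the smallest additional reward that guarantees All-C. If an agent loses when the others explore less, there is a critical speed, which we compute as $\gamma\to1$ (Theorem~\ref{limit}). Above it, agents in a class of prisoner's dilemmas learn the Grim strategy from arbitrary initial values (Theorem~\ref{grim}).

Sec.~\ref{model} defines the model, and Sec.~\ref{mean} reduces the algorithm to a linear recursion. The selected strategies are derived in Sec.~\ref{selected} and applied to reward design in Sec.~\ref{design}. Sec.~\ref{summary} is a summary. Theorem~\ref{grim} is proved in \ref{appgrim}.

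\section{Model \label{model}}

There are $N\ge2$ agents with actions $0,\dots,K-1$, where $K\ge2$. Agent $i$ receives $r_i(\ba)$ from the joint action $\ba$. The state $s$ consists of the last $m\ge1$ joint actions, and $s\circ\ba$ is the state that follows when $\ba$ is played. The all-zero state is denoted by $z$. For the discount factor $\gamma\in[0,1)$, we write
\[
\lambda=1-\gamma,\qquad n=Nm+1 .
\]
An \emph{entry} is a triple $x=(i,s,a)$, and $\|\cdot\|$ is the maximum norm.

At step $t$, each agent independently chooses a uniformly random action with probability $\epsilon_t$. Otherwise it chooses its greedy action, with ties broken by a fixed rule. Let $I_t(i,s,a)$ indicate that $s_t=s$ and that agent $i$ plays $a$. Q-learning \cite{Watkins} with learning rate $\alpha\in(0,1]$ is
\begin{equation}
Q_{t+1}(x)=Q_t(x)+\alpha I_t(x)\Big[r_i(\ba_t)+\gamma\max_{a'}Q_t(i,s_t\circ\ba_t,a')-Q_t(x)\Big].
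\end{equation}
The first two terms in the bracket form the \emph{target}. Note that $\|Q_t\|\le\max(\|Q_0\|,\|r\|/\lambda)$. The initial state is uniform, and $s_{t+1}=s_t\circ\ba_t$. As in Ref.~\cite{Komatsu}, we also allow \emph{resets}: at prescribed times, the state is redrawn uniformly after the update.

The \emph{strategy} of an agent is its map from states to greedy actions. All-0 chooses $0$ in every state. The agents \emph{learn} a strategy if they all keep it from some time on. ``With high probability'' (w.h.p.) means with probability tending to one as $\alpha\to0$, all other parameters being fixed.

The \emph{geometric schedule of speed $\kappa>0$} is $\epsilon_t=\exp(-\kappa\alpha t)$, without resets. Under it, w.h.p.\ nobody explores after step $\alpha^{-2}$. In proofs we therefore set $\epsilon_t=0$ for $t\ge\alpha^{-2}$.

Put $e_t=\epsilon_t/K$. For $e\in[0,1/K]$, let $u_i(a,e)$ be the expected reward of action $a$ when every other agent independently plays each nonzero action with probability $e$. We use two conditions:
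\begin{itemize}
\item[(I)] $g_0:=\min_{i,\,a\ne0,\,e}\,[u_i(0,e)-u_i(a,e)]>0$.
\item[(II)] For every $i$, $u_i(0,e)$ is non-increasing in $e$.
\end{itemize}
Condition (I) is assumed throughout. It holds whenever $0$ is strictly dominant, and it makes
\begin{equation}
q^e(i,s,a)=u_i(a,e)+\gamma u_i(0,e)/\lambda
\end{equation}
a solution of the Bellman optimality equation at noise level $e$, with strategy All-0.

Consider a symmetric $2\times2$ game with rewards $R,S,T,P$ for $CC,CD,DC,DD$, the agent's own action being written first. With $0=C$, condition (I) means $R>T$ and $R+S>T+P$, and (II) means $R\ge S$. Both hold in every harmony game ($R>T>P$, $R>S>P$), and in every stag hunt in which $C$ is risk dominant \cite{HS}. The prisoner's dilemma ($T>R>P>S$) satisfies (I) with $0=D$, but not (II).

\section{Mean dynamics of Q-learning \label{mean}}

\subsection{Control of the noise}

The first two lemmas adapt standard arguments for asynchronous Q-learning \cite{Tsitsiklis,EM}. They are arranged to need no lower bound on the update frequencies. Fix a family of entries. A sequence $\xi_t(x)$ is \emph{$\eta$-small} on a time range if
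\begin{equation}
\Big|\alpha\sum_{u\le t<v}\xi_t(x)\Big|\le\eta\Big(1+\alpha\sum_{u\le t<v}I_t(x)\Big) \label{small}
\end{equation}
for all $x$ in the family and all subintervals $[u,v)$. An \emph{epoch} is an interval in which every entry of the family is updated at least $1/\alpha$ times.

\begin{lem}\label{contraction}
Let $\xi$ be $\eta$-small on a range starting at $t_0$. The following hold on that range.

(a) If $W_{t_0}=0$ and $W_{t+1}=(1-\alpha I_t)W_t+\alpha\xi_t$ entrywise, then $\|W_t\|\le2\eta$.

(b) Suppose $E_{t+1}=(1-\alpha I_t)E_t+\alpha I_tY_t+\alpha\xi_t$ with $\|Y_t\|\le\gamma\|E_t\|+\beta$. If $[t_0,t)$ contains $j\ge0$ disjoint epochs, then
\[
\|E_t\|\le(1-\lambda/2)^j\|E_{t_0}\|+(\beta+2\eta)/\lambda .
\]
\end{lem}

\begin{pf}
(a) Fix $x$ and $t$, and put $p_u=\prod_{u\le v<t}(1-\alpha I_v)$. These numbers increase to $p_t=1$. By summation by parts, $\sum_{t_0\le u<t}p_{u+1}\alpha y_u$ is a convex combination of the sums $\alpha\sum_{u\le v<t}y_v$, with weights independent of the sequence $y$. For $y=\xi$ it equals $W_t$. For $y=I$ it telescopes to $1-p_{t_0}\le1$. Averaging Eq.~(\ref{small}) gives (a).

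(b) The difference $Z=E-W$ obeys $Z_{t+1}=(1-\alpha I_t)Z_t+\alpha I_tY_t$. Put $Z_*=(\beta+2\gamma\eta)/\lambda$. If $\|Z\|\le Z_*+d$ at some time, with $d\ge0$, then by induction this bound persists and $\|Y\|\le Z_*+\gamma d$. Since $(1-\alpha)^{1/\alpha}\le1/2$, one epoch later we have $\|Z\|\le Z_*+(1-\lambda/2)d$. Iterate and add (a). \qed
\end{pf}

We call an event \emph{exceptional up to $t_1$} if its probability is at most $c^{-1}t_1^2\exp(-c/\alpha)$, where $c>0$ does not depend on $\alpha$, $t_1$, the schedule or the reset times.

\begin{lem}\label{noise}
Fix $B,\eta>0$, and let $|\zeta_t(x)|\le B$. In each of the following cases, $\xi$ is $\eta$-small on $[t_0,t_1)$ outside an event that is exceptional up to $t_1$.

(a) $\xi_t=I_t\zeta_t$, where $\zeta_t$ is determined by the end of step $t$ and has mean zero given the past and $I_t=1$.

(b) $\xi_t=I_t\zeta_t-\E[I_t\zeta_t]$, where the sequence $(I_t,\zeta_t)$ is $m$-dependent.
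\end{lem}

\begin{pf}
(a) Consider the first $j$ updates of $x$ from time $u$ on. By Azuma's inequality and $(1+\alpha j)^2\ge4\alpha j$, Eq.~(\ref{small}) fails for them with probability at most $2\exp(-2\eta^2/(\alpha B^2))$. Sum over $x$, $u$ and $j$.

(b) Fix $x$ and $[u,v)$, and put $\Lambda=\alpha\sum\E I_t$. Each residue class modulo $m+1$ gives independent centered terms, bounded by $2B$, with total variance at most $B^2\Lambda/\alpha$. Bernstein's inequality yields $|\alpha\sum\xi_t|\le\eta(1+\Lambda)/2$, except with probability $c^{-1}\exp(-c/\alpha)$. The same bound with $\zeta=\eta=1$ yields $(1+\Lambda)/2\le1+\alpha\sum I_t$. Sum over $x$, $u$ and $v$. \qed
\end{pf}

If $\xi_t=0$ for $t\ge t_1$, smallness extends to $[t_0,\infty)$. We also need to count epochs. While $\epsilon_t\ge1/2$, any given entry is updated $m$ steps ahead with conditional probability at least $(2K)^{-n}$. Put $L_0=4(m+1)(2K)^n$. By Azuma's inequality, each block of $\lceil L_0/\alpha\rceil$ such steps is an epoch for all entries, outside an exceptional event.

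\subsection{Warm-up and linear recursion}

\begin{lem}\label{warm}
Let $t_0=\lceil\tau_0/\alpha\rceil$ and $\eta>0$, and suppose $\epsilon_t\ge1-\theta\ge1/2$ for $t<t_0$. Outside an event that is exceptional up to $t_0$,
\[
\|Q_{t_0}-q^{1/K}\|\le(1-\lambda/2)^{\lfloor\tau_0/(2L_0)\rfloor}\|Q_0-q^{1/K}\|+2N\|r\|\theta/\lambda+\eta .
\]
\end{lem}

\begin{pf}
Put $E_t=Q_t-q^{1/K}$. By (I), $\max_aq^{1/K}(i,s,a)=u_i(0,1/K)/\lambda$ in every state. Hence the target minus $q^{1/K}(i,s,a)$ equals $r_i(\ba_t)-u_i(a,1/K)$ plus a term bounded by $\gamma\|E_t\|$. Whatever the strategies are, the conditional mean of the former is at most $2N\|r\|\theta$ in absolute value. Apply Lemmas~\ref{noise}(a) and \ref{contraction}(b). \qed
\end{pf}

Let $(\hat s_t,\hat\ba_t)$ be the play obtained from the same random draws when every greedy action is replaced by $0$. Let $\hat I_t$ be its indicators, and put $\rho_t(x)=\E\hat I_t(x)$. Then $\rho_t(i,s,a)$ is a product of $n$ factors, one for each coordinate of $(s,a)$. Each factor is largest when its coordinate is $0$. Define
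\[
(\cT_eq)(i,s,a)=u_i(a,e)+\gamma\,\E\, q\big(i,s\circ(a,b),0\big),
\]
where the actions $b$ of the other agents have noise level $e$. The \emph{mean recursion} is
\begin{equation}
q_{t+1}=q_t+\alpha\rho_t\,(\cT_{e_t}q_t-q_t). \label{rec}
\end{equation}

\begin{lem}\label{track}
Let $q_t$ solve Eq.~(\ref{rec}) from a fixed value at time $t_0\ge m$, and let $\eta>0$. Outside an event that is exceptional up to $t_1$, the following holds for all $t\in[t_0,t_1]$. If all strategies are All-0 throughout $[t_0-m,t)$, and $[t_0,t)$ contains $j\ge0$ disjoint epochs, then
\begin{equation}
\|Q_t-q_t\|\le(1-\lambda/2)^j\|Q_{t_0}-q_{t_0}\|+\eta . \label{tracking}
\end{equation}
For the geometric schedule, w.h.p.\ this holds for all $t\ge t_0$.
\end{lem}

\begin{pf}
Put $\zeta_t(x)=r_i(\hat\ba_t)+\gamma q_t(i,\hat s_t\circ\hat\ba_t,0)-q_t(x)$. Since $q_t$ is deterministic and bounded, Lemma~\ref{noise}(b) applies to $(\hat I_t,\zeta_t)$. Moreover, $q_{t+1}-q_t=\alpha\E[\hat I_t\zeta_t]$. Under the hypothesis on the strategies, the actual play equals $(\hat s,\hat\ba)$ on $[t_0,t)$, and the maximum in the target is attained at $0$. Thus $E=Q-q$ satisfies Lemma~\ref{contraction}(b) with $\beta=0$. For the geometric schedule, $\xi_t=0$ once $t\ge\alpha^{-2}+m$. \qed
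\end{pf}

Write $\gap(q)=\min_{i,s,a\ne0}[q(i,s,0)-q(i,s,a)]$. We use Lemma~\ref{track} by induction on $t$: the strategies remain All-0 as long as $\gap(q_t)$ exceeds twice the right side of Eq.~(\ref{tracking}) by a fixed positive margin. The $m$ steps before $t_0$ are covered for small $\alpha$, because one step changes $Q$ by $O(\alpha)$.

\section{Strategies selected by annealing \label{selected}}

\subsection{The case of harmony games}

Under fast cooling, $q_t$ can be far from every Bellman solution. We show that the entries nevertheless stay in the right order. Write $s\succeq s'$ if $s$ is obtained from $s'$ by changing some actions to $0$.

\begin{lem}\label{order}
Assume (II), let $\epsilon_t$ be non-increasing, and let $0<g\le g_0$. If the following three properties hold at time $t$, they hold at time $t+1$.
\begin{itemize}
\item[(i)] $q_t(i,s,0)\ge q_t(i,s',0)$ whenever $s\succeq s'$.
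\item[(ii)] $q_t(i,s,0)\le(\cT_{e_t}q_t)(i,s,0)$ for all $i$ and $s$.
\item[(iii)] $\gap(q_t)\ge g$.
\end{itemize}
\end{lem}

\begin{pf}
If $q\ge q'$, $H\ge H'$, $H\ge q$ and $1\ge\rho\ge\rho'\ge0$, then
\begin{equation}
q+\rho(H-q)\ \ge\ q+\rho'(H-q)\ \ge\ q'+\rho'(H'-q'). \label{elem}
\end{equation}
Fix $i$, omit it from the notation, and put $H=\cT_{e_t}q_t$. By (i), $H(s,0)\ge H(s',0)$ for $s\succeq s'$. By (i) and (I), $H(s,0)\ge H(s,a)+g$ for $a\ne0$. In both comparisons the entry $(s,0)$ has the larger rate $\rho_t$, and it satisfies (ii). Apply Eq.~(\ref{elem}) with the rates $\alpha\rho_t$, adding $g$ to $q_t(s,a)$ and $H(s,a)$ in the second comparison. This gives (i) and (iii) at time $t+1$.

By (ii), $q_t(s,0)\le q_{t+1}(s,0)\le H(s,0)$. Lowering $e$ does not decrease $u_i(0,e)$, by (II). It can be realized by changing some actions in $b$ to $0$, so by (i) it does not decrease the continuation term either. Therefore
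\[
(\cT_{e_{t+1}}q_{t+1})(s,0)\ge(\cT_{e_{t+1}}q_t)(s,0)\ge H(s,0)\ge q_{t+1}(s,0),
\]
which is (ii). \qed
\end{pf}

\begin{thm}\label{harmony}
Assume (I) and (II), and let $m\ge1$ and $\gamma\in[0,1)$ be arbitrary.

(a) For every $M$ there are $\theta,\tau_0,c>0$ with the following property. Let $\|Q_0\|\le M$ and $t_0=\lceil\tau_0/\alpha\rceil$. For every non-increasing schedule with $\epsilon_{t_0}\ge1-\theta$, with or without resets, and every $t_1\ge t_0$,
\[
\Pr\big[\gap(Q_t)\ge g_0/2\ \text{ for all } t_0\le t\le t_1\big]\ \ge\ 1-c^{-1}t_1^2\exp(-c/\alpha).
\]

(b) Suppose that $Q_0(i,\cdot,\cdot)$ is a constant $v_i\le u_i(0,1/K)/\lambda$, for example $Q_0=0$ with nonnegative rewards. Under the geometric schedule of any speed $\kappa$, the agents learn All-0 w.h.p.
\end{thm}

\begin{pf}
(a) We may assume that $\alpha$ is small, since otherwise the bound is trivial for small $c$. By Lemma~\ref{warm}, choose $\theta$ and $\tau_0$ so that $\|Q_{t_0}-q^{1/K}\|\le g_0/8$ outside an exceptional event. Start Eq.~(\ref{rec}) from $q_{t_0}=q^{1/K}$. Properties (i)--(iii) hold with $g=g_0$, where (ii) follows from (II). Thus $\gap(q_t)\ge g_0$ for all $t$. Lemma~\ref{track} with $\eta=g_0/8$ gives the claim.

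(b) Let $t_0=\lceil\sigma/\alpha\rceil$ with a small $\sigma>0$. Until $t_0$, we have $Q_t=Q_0+O(\sigma)$, and w.h.p.\ there are only $O(\sigma^2/\alpha)$ steps at which some agent does not explore. The law of large numbers for the uniform draws gives $\|Q_{t_0}-q_{t_0}\|=O(\sigma^2)$ w.h.p., where
\[
q_{t_0}(i,s,a):=v_i+\sigma K^{-n}\big[u_i(a,1/K)-\lambda v_i\big].
\]
This function does not depend on $s$, and $\lambda q_{t_0}(i,s,0)\le u_i(0,1/K)$. Hence (i)--(iii) hold with $g=\sigma K^{-n}g_0$. Fix $\sigma$ so small that the $O(\sigma^2)$ error is below $g/8$, and apply Lemmas~\ref{order} and \ref{track}. \qed
\end{pf}

\subsection{The case of social dilemmas}

We now drop (II), so that the values may fall during cooling. An entry that is no longer updated then stays too high. Define
\begin{equation}
\begin{gathered}
h_i=\partial_eu_i(0,0),\qquad g_i=\min_{a\ne0}[u_i(0,0)-u_i(a,0)],\\
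k_c=\frac1n\,\min_{i:\,h_i>0}\left(\frac{g_i}{h_i\,\Gamma(1+1/n)}\right)^{n},
\end{gathered}\label{kc}
\end{equation}
with $k_c=\infty$ if no $h_i$ is positive. We use the geometric schedule with $\kappa=k\lambda^n$ and fixed $k>0$. From here on, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$, and the limit $\alpha\to0$ is taken first.

Put $\tau_0=\lambda^{-3/2}$ and $e=e(\tau)=K^{-1}\exp(-\kappa\tau)$. In the time $\tau=\alpha t$, Eq.~(\ref{rec}) becomes
\begin{equation}
\dot q=\rho_e\,(\cT_eq-q),\qquad q(\tau_0)=q^{e(\tau_0)}. \label{ode}
\end{equation}
Here $\rho_e(i,s,a)=e^j(1-(K-1)e)^{n-j}$ if $(s,a)$ has $j$ nonzero coordinates. An entry is \emph{rarest} if $j=n$.

For the same initial value, $\sup_t\|q_t-q(\alpha t)\|\to0$ as $\alpha\to0$. On bounded $\tau$-intervals, this is the convergence of Euler's method. For the tail, note that in both systems every entry other than $(i,z,0)$ has rate at most a constant times $e$. The entry $(i,z,0)$ relaxes to $u_i(0,0)/\lambda$ under a forcing of the same size, and $e$ is integrable.

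Let
\[
G(y)=\int_y^\infty\exp\Big(-\frac{v^n-y^n}{nk}\Big)\,dv .
\]
The substitution $v\mapsto v+y$ shows that $G$ decreases strictly from $G(0)=(nk)^{1/n}\Gamma(1+1/n)$ to zero.

\begin{lem}\label{lag}
Uniformly in $\tau\ge\tau_0$, the lag $d=q-q^e$ equals $h_iG(e/\lambda)+o(1)$ at the rarest entries of agent $i$, and $o(1)$ at all other entries.
\end{lem}

\begin{pf}
We have $d(\tau_0)=0$ and, for $x=(i,s,a)$,
\begin{equation}
\begin{gathered}
\dot d(x)=\rho_e(x)\big[\gamma\E\, d(i,s\circ(a,b),0)-d(x)\big]+f(x),\\
f(x)=\kappa e\,\partial_eq^e(x)=\frac{\kappa e}{\lambda}\big(h_i+O(e+\lambda)\big).
\end{gathered}\label{lageq}
\end{equation}
Choose a constant $B$ with $|f|\le B\kappa e/\lambda$. Put $p=n-1\ge2$, $\chi=K^{1-N}/2$ and $c=\chi^m/K$. The solution of $\dot\ell=-ce^p\ell+2B\kappa e/\lambda$ with $\ell(\tau_0)=0$ is
\[
\ell=\frac{2B}{\lambda}\int_e^{e(\tau_0)}\exp\Big(-\frac{c(v^p-e^p)}{p\kappa}\Big)\,dv .
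\]
From $v^p-e^p\ge(v-e)^p$ we get $\ell=O(\kappa^{1/p}/\lambda)=o(1)$. From $e\le v$ and $v^p-e^p\ge(v^2-e^2)^{p/2}$ we get $e\ell=O(\kappa^{2/p}/\lambda)=o(\lambda)$.

The entries $(i,s,0)$ form a closed linear system with nonnegative off-diagonal coefficients, so they can be bounded by a supersolution. Let $j(s)\le m$ be the number of all-zero rounds needed to reach $z$ from $s$, and put $\varphi(s)=1-\chi^{j(s)}$. All other agents play $0$ with probability at least $2\chi$. Hence
\[
\E\varphi(s\circ(0,b))\le\varphi(s)-\chi^m\quad(s\ne z),\qquad \E\varphi(z\circ(0,b))\le NKe .
\]
Put $\bar d(s)=A+\varphi(s)\ell$, with the constant
\[
A=\lambda^{-1}\Big(NK\sup_\tau e\ell+K^nB\kappa/\lambda\Big)=o(1).
\]
For $s\ne z$, we have $\rho_e\ge e^p/K$ and $1/2\le\varphi\le1$, so
\[
\rho_e[\gamma\E\bar d-\bar d(s)]+|f|\le-ce^p\ell+B\kappa e/\lambda\le\varphi(s)\dot\ell .
\]
For $s=z$, we have $\rho_e\ge K^{-n}$, and the left side is at most $\rho_e(-\lambda A+NKe\ell)+B\kappa/\lambda\le0$. By comparison, $|d(i,s,0)|\le\bar d(s)=o(1)$.

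For $a\ne0$, the expectation in Eq.~(\ref{lageq}) therefore contributes $o(1)$ to $d(x)$. If $x$ is not rarest, then $\rho_e\ge e^p/K$, and $f$ contributes at most $\ell$. If $x$ is rarest, then $\rho_e=e^n$, and $f$ contributes
\[
\frac1\lambda\int_e^{e(\tau_0)}\big(h_i+O(v+\lambda)\big)\exp\Big(-\frac{v^n-e^n}{n\kappa}\Big)\,dv .
\]
By the same two inequalities as for $\ell$, the error term is $O(\kappa^{2/n}/\lambda+\kappa^{1/n})=O(\lambda)$. After rescaling $v$ by $\lambda$, the main term differs from $h_iG(e/\lambda)$ by at most $|h_i|\,G(e(\tau_0)/\lambda)=o(1)$. \qed
\end{pf}

\begin{thm}\label{limit}
Assume (I). Fix $M$ and $k>0$, and let $\gamma$ be sufficiently close to one. Use the geometric schedule of speed $\kappa=k(1-\gamma)^{Nm+1}$, with any $\|Q_0\|\le M/\lambda$. Then w.h.p.\ all strategies are All-0 at $t_0=\lceil\lambda^{-3/2}/\alpha\rceil$. Moreover:

(a) if $k<k_c$, then w.h.p.\ they remain All-0 forever;

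(b) if $k>k_c$, then w.h.p.\ some agent later leaves All-0.
\end{thm}

\begin{pf}
Lemma~\ref{warm} with $\theta=\kappa\tau_0=O(\lambda^{3/2})$ gives $\|Q_{t_0}-q^{1/K}\|=o(1)$ w.h.p. Also $\|q^{1/K}-q^{e(\tau_0)}\|=O(\lambda^{1/2})$. This proves the first claim. By Lemma~\ref{track}, $Q_t$ stays within $o(1)$ of $q(\alpha t)$ as long as the strategies are All-0.

By Lemma~\ref{lag}, $\gap(q)\ge g_0-o(1)$ while $e\ge\sqrt\lambda$. For smaller $e$, the same bound holds except at states without zeros. At those states the gap of agent $i$ is
\[
g_i-h_iG(e/\lambda)+o(1).
\]
If $k<k_c$, this is bounded below by a positive constant, and (a) follows. If $k>k_c$, there are $i$ and $y>0$ with $g_i<h_iG(y)$. The strategies then cannot remain All-0 through the time at which $e=\lambda y$. \qed
\end{pf}

The rarest entries freeze when their update rate $e^n$ falls to the cooling speed $\kappa$, as in the Kibble--Zurek argument \cite{Zurek}. They retain an error of order $\kappa^{1/n}/\lambda$, which explains the exponent. For two agents, $u_i$ is affine in $e$, so (II) is equivalent to $k_c=\infty$. Thus every two-agent game satisfying (I) either falls under Theorem~\ref{harmony} or has the finite speed limit (\ref{kc}).

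\subsection{The case of the prisoner's dilemma with $T+S<2P$}

Here we can also identify the strategy learned above the limit. As in Refs.~\cite{Usui,Komatsu}, Grim is the memory-1 strategy that chooses $C$ exactly in the state $CC$.

\begin{thm}\label{grim}
Consider the prisoner's dilemma with $m=1$ and $T+S<2P$, so that
\[
k_c=\frac13\left(\frac{P-S}{(T-P)\,\Gamma(4/3)}\right)^3 .
\]
In the setting of Theorem~\ref{limit}, w.h.p.\ both agents learn All-D if $k<k_c$, and both learn Grim if $k>k_c$.
\end{thm}

The first half is Theorem~\ref{limit}(a). The second half requires following the stochastic process through a discontinuity of the greedy rule, and is proved in \ref{appgrim}. The theorem concerns strategies. Two Grim agents cooperate only after reaching $CC$, so it does not assert that the final play is cooperative.

\section{Design of additional rewards \label{design}}

Suppose that a bonus $r_+$ is paid for choosing $C$ in a prisoner's dilemma. With $0=C$, condition (II) holds automatically because $R>S$. Condition (I) holds exactly when
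\[
r_+>r_*:=\max\Big\{T-R,\ \tfrac12(T+P-R-S)\Big\}.
\]
Any such bonus makes annealing select All-C in the sense of Theorem~\ref{harmony}, for every memory length and discount factor. If $P-S>T-R$, this is less than the bonus needed to create a harmony game.

The threshold cannot be lowered. If $r_+<T-R$, All-C does not solve the Bellman optimality equation at $e=0$. If $T-R\le r_+<r_*$, then $P>S+r_+$ and (I) holds with $0=D$. Patient agents that are cooled slowly then learn All-D, by Theorem~\ref{limit}(a).

The experiments of Ref.~\cite{Komatsu} that start from $\epsilon=1$ use slow decay, a positive floor on $\epsilon$ and periodic resets. Theorem~\ref{harmony}(a) allows all three features, and for small $\alpha$ it proves the independence of the initial Q-function observed there. We do not claim that our constants reach the value $\alpha=0.1$ used in those experiments.

\section{Summary \label{summary}}

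We determined which solution of the Bellman optimality equation is selected by annealed Q-learning with a small learning rate. In harmony games, cooling raises the values, and the more cooperative entries are updated more often. Their order is therefore preserved under every non-increasing schedule, and the nontrivial solutions are avoided. In social dilemmas, cooling lowers the values, and the stage-game strategy is kept only below the speed $k_c(1-\gamma)^{Nm+1}$. Each additional round of memory thus raises the exponent by $N$.

Above the limit, we identified the learned strategy for memory-1 prisoner's dilemmas with $T+S<2P$. For other games, our results show that All-0 is left but do not determine the final strategy.

\appendix

\section{Learning of the Grim strategy \label{appgrim}}

Let $k>k_c$. Put $g=P-S$, $h=T-P$ and $w=R-P$, so that $0<w<h<g$. Put $V^e=(P+he)/\lambda=q^e(i,s,D)$. We write states with the agent's own action first and omit the agent's index when possible. The solution of Eq.~(\ref{ode}) is then the same for both agents. Constants $c>0$ may change from line to line, and do not depend on $\lambda$ or $\alpha$.

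\subsection{Approach to the tie}

Let $y>0$ solve $hG(y)=g$. Inserting the factor $v^2/y^2$ into the integral defining $G$ gives $G(y)<k/y^2$. Hence
\begin{equation}
\mu:=kh/y-gy>0. \label{mu}
\end{equation}
Let $\tau_1$ be the first time at which $q(CC,D)-q(CC,C)=\lambda^6$. By Lemma~\ref{lag}, it exists, $e(\tau_1)=\lambda(y+o(1))$, and the gaps at the other states exceed $g_0/2$.

While $\epsilon_t\ge1/2$, all gaps of $q$ exceed $g_0/2$, and w.h.p.\ at least $c\lambda^{-3}$ epochs elapse after $t_0$. These reduce the error in Eq.~(\ref{tracking}) below $\lambda^7/2$. Thus w.h.p.\ the strategies are All-D from $t_0$ to $t_1=\lfloor\tau_1/\alpha\rfloor$, and $\|Q_{t_1}-q(\tau_1)\|\le\lambda^7$.

We need two lags more precisely. Put $d_1=d(DD,D)$ and $d_2=d(DC,D)$. Every entry $(s,D)$ obeys
\[
\dot d=\rho_e\big[\gamma(1-e)d_1+\gamma ed_2-d\big]+kh\lambda^2e .
\]
The rates of $d_1$ and $d_2$ are $(1-e)^3$ and $e(1-e)^2$. Since $e\le1/2$, substitution shows that $\bar d_1=32kh\lambda e$ and $\bar d_2=\bar d_1+16kh\lambda^2$ form a supersolution for small $\lambda$. Zero is a subsolution. Therefore $\omega=d(CC,D)$ satisfies
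\[
\dot\omega=-e^2(1-e)\big(\omega+O(\lambda e)\big)+kh\lambda^2e .
\]
On $[\tau_1-\lambda^{-5/2},\tau_1]$ we have $e=\lambda(y+o(1))$, and the initial value of $\omega$ is damped by $\exp(-c\lambda^{-1/2})$. Hence
\begin{equation}
d_1(\tau_1)=O(\lambda^2),\qquad\omega(\tau_1)=\lambda\,(kh/y+o(1)). \label{fine}
\end{equation}

\subsection{The states other than $CC$}

We show that, whatever the agents do at $CC$, w.h.p.\ the following hold for all $t\ge t_1$ and $s\ne CC$:
\begin{gather}
Q_t(s,D)=V^{e_t}+o(1),\qquad Q_t(CC,D)=P/\lambda+O(1), \label{bg1}\\
Q_t(s,C)\le V^{e_t}-g+w+o(1). \label{bg2}
\end{gather}
Since $w<g$, these make $D$ greedy at every $s\ne CC$. It is therefore enough to prove them for the process in which, from $t_1$ on, $D$ is treated as the maximizing action at those states.

Divide time from $t_1$ into blocks of $\lceil\lambda^{-5/2}/\alpha\rceil$ steps, until $e_t<\lambda^{1.1}$. Within a block, $e$ changes by a relative amount $O(\lambda^{1/2})$, hence by $O(\lambda^{3/2})$. The state $CC$ is entered with probability $e^2$ per step and left with probability at least $e$. By the martingale law of large numbers, it occupies a fraction $O(e)$ of any given subinterval whose length is proportional to $1/\alpha$. For $s\ne CC$, the entries $(s,D)$ and $(s,C)$ thus have frequencies at least $e/2$ and $e^2/2$. So w.h.p.\ each block contains $c\lambda^{-1.4}$ epochs for the family $\{(s,D):s\ne CC\}$, and $c\lambda^{-0.3}/\alpha$ updates of each such $(s,C)$.

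The targets of this family involve only its members $(DD,D)$ and $(DC,D)$. In each block, apply Lemmas~\ref{noise}(a) and \ref{contraction}(b) to $Q_t(s,D)-V^{e'}$, where $e'$ is the initial noise level of the block and $\beta=O(\lambda^{3/2})$. The error grows by at most $O(\lambda^{1/2})$ within a block, and the inherited error is multiplied by $o(1)$ by its end. After the last block, use the reference value $V^0$, with $\beta=O(\lambda^{1.1})$ and $j=0$. This proves the first part of Eq.~(\ref{bg1}). The second part follows because the initial value and all targets of $(CC,D)$ are $P/\lambda+O(1)$.

For the entries with action $C$, split the target into its conditional mean and a noise term. By Lemmas~\ref{noise}(a) and \ref{contraction}(a), w.h.p.\ the accumulated noise satisfies $\|W_t\|\le\lambda$ for all $t\ge t_1$. The remainder $Q_t-W_t$ is a weighted average of $Q_{t_1}$ and the past conditional means.

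Put $X_t=B+w/e_t$, where $B\ge1$ is a large constant. We claim that, while $e_t>0$,
\[
Q_t(CC,C)-W_t(CC,C)\le P/\lambda+X_t .
\]
This is true at $t_1$. Suppose it is true at $t$. If the opponent cooperates, the target minus $P/\lambda$ is at most $w+\gamma(X_t+\lambda)\le w+X_t$. If the opponent defects, which has probability at least $e_t$, it is at most $B$ by Eq.~(\ref{bg1}). Its conditional mean is thus at most $(1-e_t)(w+X_t)+e_tB\le X_t$. Since $X_t$ increases, the claim follows.

For $s\ne CC$, the entry $(s,C)$ leads to $CC$ with probability $e_t$ and otherwise to $CD$. As $e_tX_t=w+O(\lambda)$, its mean target is at most $V^{e_t}-g+w+o(1)$. In the weighted average, everything before the most recent complete block has total weight $o(1)$. Moreover, $V^e$ varies by $O(1)$ in total after $t_1$, and by $o(1)$ within each block and after the last one. This proves Eq.~(\ref{bg2}).

\subsection{Simultaneous crossing at $CC$}

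For $i=1,2$, put $\Delta_i=[Q_t(i,CC,C)-Q_t(i,CC,D)]/\alpha$. Consider the window of $\lfloor\lambda^2/\alpha\rfloor$ steps after $t_1$. All entries start at $P/\lambda+O(1)$, so each step changes them by $O(\alpha)$. They therefore stay within $O(\lambda^2)$ of $q(\tau_1)$. Each step leads to $CC$ with conditional probability at least $e_t^2$, so w.h.p.\ the window contains $c\lambda^4/\alpha$ visits to $CC$.

At such a visit, $\Delta_i$ changes as follows, with $e$ and $\omega$ evaluated at $\tau_1$:
\[
\begin{array}{c|cccc}
\text{actions played}&CC&CD&DC&DD\\\hline
\text{increment}&w+o(1)&-g+o(1)&-h+o(1)&\omega+he+O(\lambda^2)
\end{array}
\]
If both greedy actions are $D$, the mean increment of each $\Delta_i$ is $\omega-ge+o(\lambda)=\lambda(\mu+o(1))$, by Eqs.~(\ref{mu}) and (\ref{fine}).

Choose $\vartheta\in(h/g,1)$, and put
\[
\Phi_1=\Delta_1-\vartheta\Delta_2,\qquad\Phi_2=\Delta_2-\vartheta\Delta_1 .
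\]
When $\Phi_1<0$, the greedy actions of agents 1 and 2 cannot be $(C,D)$. In the remaining cases $(D,D)$, $(D,C)$ and $(C,C)$, the mean increments of $\Phi_1$ are, respectively,
\[
(1-\vartheta)\lambda(\mu+o(1)),\qquad\vartheta g-h+o(1),\qquad(1-\vartheta)w+o(1).
\]
All three exceed $c\lambda$, and the increments are bounded. The same holds for $\Phi_2$.

Let $\nu$ be a sufficiently small multiple of $\lambda$, and put $F=\exp(-\nu\Phi_1)+\exp(-\nu\Phi_2)$. Its value $F'$ after a visit has conditional mean at most $(1-c\nu\lambda)F+4$. After decreasing $c$, there is thus an $F_0\ge1$, independent of $\alpha$, such that
\begin{equation}
\E[F'\mid\text{past}]\le(1-c\nu\lambda)F\qquad\text{whenever }F>F_0. \label{foster}
\end{equation}
Initially $F\le2\exp(4\nu\lambda^6/\alpha)$. Over the first half of the visits counted above, Eq.~(\ref{foster}) provides a factor $\exp(-c\nu\lambda^5/\alpha)$. Hence w.h.p.\ the set $\{F\le F_0\}$ is reached within those visits.

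On this set, $\Delta_1=(\Phi_1+\vartheta\Phi_2)/(1-\vartheta^2)$ is bounded below independently of $\alpha$, and so is $\Delta_2$. Fix $L>0$. A run of outcomes $CC$, of length independent of $\alpha$, then raises both $\Delta_i$ above $L$. This run has a probability bounded below independently of $\alpha$. If the attempt fails, $F$ is still bounded independently of $\alpha$. By Eq.~(\ref{foster}), the set is then re-entered after a number of visits with a uniform geometric tail. Any fixed number of attempts therefore fits in the window w.h.p. Consequently, w.h.p.\ there is a time at which $\Delta_1,\Delta_2\ge L$.

\subsection{Persistence of cooperation at $CC$}

Start at that time, and stop when some $\Delta_i\le0$ or Eq.~(\ref{bg1}) fails. Before stopping, both greedy actions at $CC$ are $C$.

If $\alpha\Delta_i\le2$, then $Q_t(i,CC,C)=P/\lambda+O(1)$ by Eq.~(\ref{bg1}). At each visit, the increment of $\Delta_i$ is then $O(1)$ and has mean $w+o(1)$. Thus $\exp(-c\Delta_i)$ does not increase in conditional mean, for a small $c>0$. If $\alpha\Delta_i>2$, then for small $\alpha$ the next value of $\exp(-c\Delta_i)$ is at most $\exp(-c/\alpha)$. By optional stopping, the probability of stopping with some $\Delta_i\le0$ by step $\lceil\alpha^{-2}\rceil$ is at most
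\[
2\exp(-cL)+2\lceil\alpha^{-2}\rceil\exp(-c/\alpha).
\]

After that step there is no exploration. At $CC$ both agents play $C$, and $Q_t(CC,C)$ can only move monotonically toward $R/\lambda$, which exceeds $Q_t(CC,D)$. Letting $\alpha\to0$ and then $L\to\infty$ shows that w.h.p.\ $C$ remains greedy at $CC$ forever. Together with Eqs.~(\ref{bg1}) and (\ref{bg2}), this proves Theorem~\ref{grim}. \qed

\end{document}
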